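# Near-Optimal Black-Box Nearest Neighbor Search on Every Dataset: Algorithms and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work shows how to approximate the sparsest navigable graph of a given dataset. We show how to compete with every distance-based search algorithm for that dataset. For an $n$-point metric space $P$ and $c\ge1$, let $\mathrm{OPT}$ be the least worst-case number of distance evaluations of a randomized $c$-approximate nearest neighbor algorithm designed for $P$, with unlimited time and space. The model is black-box: a query is any point consistent with the triangle inequality, seen only through its distances to $P$.

Our main result is a bicriteria index, built in polynomial time. For every dataset and fixed $\varepsilon>0$, it has size $O(n^{1+\varepsilon})$ and returns an $O(c\log\log(4\,\mathrm{OPT}))$-approximate nearest neighbor in time $O(\mathrm{OPT}\log n)$. A randomized version has query time $O(\mathrm{OPT}\log n/\log(2\,\mathrm{OPT}))$, which is $O(\mathrm{OPT})$ whenever $\mathrm{OPT}=n^{\Omega(1)}$.

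If only distance evaluations are counted, no accuracy is lost: a deterministic polynomial-time algorithm finds a $c$-approximate nearest neighbor with $O(\mathrm{OPT}\log n)$ evaluations.

For $c\ge3$ we prove three complementary lower bounds. Deterministic algorithms must lose a factor $\Omega(\log n)$. Deterministic pivot trees of polynomial size and comparable depth must lose the $\log\log$ factor. Any index within a polylogarithmic factor of $\mathrm{OPT}$ needs $\widetilde\Omega(n^2)$ distance evaluations to build.

## 1 Introduction

This paper concerns similarity search methods that use nothing about the data except distances. A dataset $P$ of $n$ points with metric $\mathsf d$ is preprocessed. Given a query $q$, we must find a *$c$-approximate nearest neighbor* ($c$-ANN), that is, a point $p\in P$ with $\mathsf d(q,p)\le c\cdot\mathsf d(q,P)$. Proximity graphs, cover trees and vantage-point trees all do this by evaluating distances from $q$ to adaptively chosen dataset points. On some datasets every such method needs $\Omega(n)$ evaluations, so a useful guarantee has to depend on the dataset.

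**Optimizing over Navigable Graphs [KPW25].** A directed graph on $P$ is *$\alpha$-navigable* if, for all $s\ne t$, some out-neighbor $x$ of $s$ satisfies $\mathsf d(x,t)<\mathsf d(s,t)/\alpha$. Indyk and Xu [IX23] showed that for $\alpha>1$, greedy search on such a graph converges quickly to approximation $\frac{\alpha+1}{\alpha-1}$.

Khanna, Padaki and Waingarten [KPW25], and independently Conway et al. [CDF+25], treated the choice of graph as an optimization problem. They related it to Set Cover and showed that its approximation threshold is $\Theta(\log n)$. That ratio can now be attained in $\widetilde O(n^2)$ time for all $\alpha$ [CZ26]. These results compare one navigable graph with another. A dense optimum leaves open whether the dataset is hard to search or merely unsuited to graphs.

**The Black-Box Benchmark [KL05].** To compare against all distance-based methods, we use the model of Krauthgamer and Lee.

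**Definition 1.1 (Optimal search cost).** A *query* is a point $q$ of any metric space containing $P$. A *search algorithm* knows $(P,\mathsf d)$, adaptively *probes* points $s\in P$ to learn $\mathsf d(q,s)$, and returns the closest point probed. Its *cost* is its maximum number of probes. We write $\mathrm{OPT}_c(P)$ for the least cost of a randomized algorithm that returns a $c$-ANN with probability at least $2/3$ on every query.

Requiring the output to be probed adds at most one to the cost. The benchmark pays nothing for space or computation. It does not include algorithms that read coordinates, such as locality-sensitive hashing, or that assume a particular ambient space for the queries.

For $c<7/5$, Krauthgamer and Lee showed that polylogarithmic search with polynomial space is possible exactly when the doubling dimension is $O(\log\log n)$. They also showed that this characterization fails for coarser approximations, because points outside a high-dimensional subset can help to search inside it.

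**Motivating Questions and Contributions.** These two lines of work suggest two questions.

- What determines $\mathrm{OPT}_c(P)$ for general $c$, and can a single efficient algorithm approach it on every dataset?
- Can a small index approach it in total query time, although the benchmark may use unlimited memory?

We answer both. The second answer requires a doubly logarithmic loss in accuracy, which we show is inherent for deterministic pivot trees.

### 1.1 Overview of Results

We write $\mathrm{OPT}$ for $\mathrm{OPT}_c(P)$. Logarithms other than $\ln$ are in base 2.

**Limits of Navigable Graphs (Proposition 3.1).** For $c\ge3$, a simple dataset has $\mathrm{OPT}=O(\log n)$, while all of its navigable graphs have $\Omega(n^2)$ edges.

**The Approximation Threshold for Search (Theorem 1).** For every $c\ge1$, a deterministic polynomial-time algorithm finds a $c$-ANN with at most $6\,\mathrm{OPT}\ln n+2$ probes. The bound involves neither the doubling dimension nor the aspect ratio. For $c\ge3$, no deterministic algorithm improves on the logarithmic factor, and it is NP-hard to do so even relative to the best deterministic algorithm. Our algorithm stores all pairwise distances, and it saves probes rather than time.

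**A Small Index with Near-Optimal Query Time (Theorem 2).** Our main result is an index of size $O(n^{1+\varepsilon})$ with approximation $O(c\log\log(4\,\mathrm{OPT}))$. Its query time is

$$O(\mathrm{OPT}\cdot\log n)\ \text{ deterministically},\qquad O\Big(\mathrm{OPT}\cdot\frac{\log n}{\log(2\,\mathrm{OPT})}\Big)\ \text{ with randomization}.$$

In the high-dimensional regime $\mathrm{OPT}=n^{\Omega(1)}$, the randomized query time is within a constant factor of the optimal number of probes. The guarantee is bicriteria: the comparison is with the optimum for $c$, and the optimum for the accuracy we attain may be smaller. If only probes are counted and an upper bound on $\mathrm{OPT}$ is supplied, the approximation improves to $O(c)$ (Corollary 5.6).

**Competing with Algorithms of Imperfect Recall (Theorem 3).** A small hard cluster can make $\mathrm{OPT}$ large, and a practical index might give it up. Suppose the nearest neighbor is drawn from a known distribution and the query is otherwise adversarial. With the same space and accuracy loss, and query time $O(k\log n)$, we come within a factor $1+\gamma$ of the best error rate achievable with $k$ probes.

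**Lower Bounds (Theorems 4 and 5).** For $c\ge3$, deterministic pivot trees of polynomial size and depth at most $\sqrt n$ cannot avoid the $\log\log$ loss. The $\widetilde O(n^{2+\varepsilon})$ construction time of our deterministic index is also optimal up to a factor $\widetilde O(n^\varepsilon)$. We do not know whether other kinds of data structure can avoid the $\log\log$ loss, or whether randomization can beat $\log n$ with no loss in $c$.

**The Main Idea.** Let $A$ be the set of remaining candidates. For each $s\in P$, take a low quantile of the distances from $s$ to $A$. After a common shift, these numbers satisfy all triangle inequalities, so they form a legal query. We perturb this *phantom query* towards each candidate in turn. Any correct algorithm must distinguish the perturbed queries from the phantom, so its probes yield a fractional set cover of $A$. Consequently, when no probe eliminates many candidates, every algorithm is slow.

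**Related Work and Sources of Ideas.** Eliminating candidates by the triangle inequality is the basis of AESA [Vid86] and vantage-point trees [Yia93]. The closest optimality result is due to Hetland [Het20]. He showed that the best set of probes for a *known* range query is a minimum dominating set, and deduced logarithmic hardness. His greedy rule needs an oracle for the outcome of each probe. Our algorithms need no oracle, while our hardness reduction adapts his.

Concentration of distances has long been associated with poor indexability [CNBM01, Pes12]. Our results include a converse for every dataset. Khanna, Padaki and Waingarten [KPW26] compete with balanced halfspace trees under distributional assumptions, which is an incomparable setting.

The phantom query is a metric analogue of the majority hypothesis in exact learning [Heg95], and Lemma 4.1 is a randomized certificate argument in the sense of [Aar08]. The separator argument in Lemma 5.3 comes from Indyk's $\ell_\infty$ structure [Ind01]. There, the ambient dimension guarantees a good coordinate; here, the unknown optimal algorithm guarantees a good probe. Theorem 3 uses the local-ratio method [BE85]. Theorem 4 uses the hard distribution and isoperimetric inequality of Andoni, Croitoru and Pătraşcu [ACP08], in a simple special case that we prove.

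### 1.2 Organization of the Paper

Section 2 fixes the model, and Section 3 separates navigable graphs from optimal search. Section 4 develops the connection to Set Cover. Section 5 constructs the indexes, and Section 6 proves the remaining lower bounds.

## 2 Preliminaries

### 2.1 Queries and Pivot Trees

Assume $n\ge2$. We identify a query $q$ with the function $f=\mathsf d(q,\cdot)$. A function $f:P\to\mathbb R$ is a query exactly when

$$|f(s)-f(s')|\le \mathsf d(s,s')\le f(s)+f(s')\qquad\text{for all }s,s'\in P. \tag{1}$$

Clearly $1\le\mathrm{OPT}\le n$. For $\tau\in(0,\infty]$, define $\mathrm{OPT}_{c,\tau}$ as in Definition 1.1, but require correctness only when $\mathsf d(q,P)<\tau$. This covers exact search ($c=1$) for queries near the dataset. Outside Sections 4.1 and 4.2, $\tau=\infty$ unless stated otherwise.

Probes and arithmetic operations take unit time.

A *pivot tree* is a deterministic search algorithm given by a rooted tree. Each internal node probes a point, and the result of that probe alone determines the child to visit. A leaf may probe one last point.

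### 2.2 The Set Cover Problem

A *fractional cover* gives nonnegative weights to sets so that each element lies in sets of total weight at least $1$. One of minimum weight can be found by linear programming. If its weight is $F$, then a set sampled in proportion to the weights contains any fixed element with probability at least $1/F$.

**Lemma 2.1 ([DS14]).** It is NP-hard to approximate Set Cover within $\frac12\ln\nu$ on instances with $\nu$ elements and $\nu^{O(1)}$ sets.

### 2.3 Hub Metrics

All our hard instances have the following form.

**Definition 2.2.** Let $c\ge3$, $W\ge1$ and $M=(c-1)W/2$. A *hub metric of width $W$* has all nonzero distances in $[M,M+W]$, and contains a *hub* at distance $M$ from every other point. Unspecified distances equal $M$. When $W=1$, we use only the distances $M$ and $M+1$, and say that $s$ *marks* $t$ if $\mathsf d(s,t)=M+1$.

Since $W\le M$, any such choice of distances is a metric, and every function $P\to[M,2M]$ is a query.

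**Claim 2.3.** In a hub metric, either the hub is a $c$-ANN of $q$, or $\mathsf d(q,P)<W/2$.

*Proof.* If $r=\mathsf d(q,P)\ge W/2$, the hub is within distance $r+M\le cr$ of $q$. ∎

Suppose $W=1$ and the nearest neighbor $t$ is at distance less than $1/2$. Rounding $f(s)$ to the nearest of $0,M,M+1$ then reveals $\mathsf d(s,t)$. So for $W=1$ we can bound $\mathrm{OPT}$ by describing a procedure that probes the hub and finds an unknown $t\in P$ from its exact distances. On other queries, the procedure stops when its budget is spent.

## 3 Navigable Graphs Can Be Far from Optimal

The following example illustrates the effect of outside points observed in [KL05]. Greedy search probes all out-neighbors of the current vertex, and moves to the closest one if it is strictly closer to the query.

**Proposition 3.1.** For $c\ge3$ and infinitely many $n$, there is an $n$-point dataset with $\mathrm{OPT}\le\log n+2$ on which every $1$-navigable graph has $\Omega(n^2)$ edges. Moreover, for any graph and fixed start vertex, if greedy search finds every $q\in P$, then it has cost $\Omega(\sqrt n)$.

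*Proof.* Take a hub metric of width $1$ with *items* $\{0,1\}^\ell$ and *landmarks* $w_1,\dots,w_\ell$, where $w_j$ marks the items whose $j$-th bit is $1$. Probing the hub, the landmarks and the decoded item costs $\ell+2$.

Two items $s,t$ are at the minimum positive distance, so only $t$ is closer to $t$ than $s$ is. Every navigable graph therefore contains the edge $(s,t)$.

Distances to a query $q\in P$ take three values, so greedy search moves at most twice. With cost $T$, it can reach at most $1+T+T^2$ targets from a fixed start. ∎

## 4 Optimal Search and Set Cover

**Theorem 1.**

1. There is a deterministic polynomial-time algorithm that, given any $(P,\mathsf d)$, $c\ge1$ and $\tau\in(0,\infty]$, finds a $c$-ANN of every query with $\mathsf d(q,P)<\tau$ using at most $6\,\mathrm{OPT}_{c,\tau}\ln n+2$ probes.
2. For $c\ge3$, there are datasets with $\mathrm{OPT}_c=n^{\Omega(1)}$ on which every deterministic algorithm with a finite approximation ratio has cost $\Omega(\mathrm{OPT}_c\log n)$.
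3. Fix $c\ge3$. There is a constant $\beta>0$ such that, unless $\mathrm P=\mathrm{NP}$, no deterministic $c$-ANN algorithm with polynomial preprocessing and query time always has cost within $\beta\ln n$ times the optimal deterministic cost.

### 4.1 Reduction from Search to Set Cover

We first show that every query far from the dataset defines a covering problem that any search algorithm must solve.

**Lemma 4.1.** Let $g$ be a query and $0\le\rho<\tau$, with $g(s)>c\rho$ for all $s\in P$. Put

$$Z_s=\{t\in P:\ |\mathsf d(s,t)-g(s)|>\rho\}.$$

There are queries $(g_t)_{t\in P}$ with the following properties.

- The unique nearest neighbor of $g_t$ is $t$, at distance $\rho$.
- For every algorithm of cost $k$, there are $x_s\ge0$ with $\sum_s x_s\le k$ such that, for all $t$,
$$\Pr[\text{the algorithm returns a $c$-ANN of }g_t]\le\sum_{s:\,t\in Z_s}x_s.$$

In particular, the sets $Z_s$ have a fractional cover of weight at most $\frac32\mathrm{OPT}_{c,\tau}$.

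*Proof.* Let $g_t(s)$ be the point of the interval $[\mathsf d(s,t)-\rho,\ \mathsf d(s,t)+\rho]$ closest to $g(s)$. It is obtained from $1$-Lipschitz functions by a minimum and a maximum, so it is $1$-Lipschitz.

For the second inequality in (1), observe that for each $s$, either $g_t(s)=\mathsf d(s,t)+\rho$ or $g_t(s)\ge g(s)$. If the first alternative holds for $s$ or for $s'$, then

$$g_t(s)+g_t(s')\ge \mathsf d(s,t)+\mathsf d(s',t)\ge\mathsf d(s,s').$$

Otherwise $g_t(s)+g_t(s')\ge g(s)+g(s')\ge\mathsf d(s,s')$. Hence $g_t$ is a query.

Since $g>\rho$, we have $g_t(t)=\rho$. For $s\ne t$, we have $g_t(s)\ge\min\{g(s),\mathsf d(s,t)+\rho\}>\rho$.

Let $x_s$ be the probability that the algorithm probes $s$ when run on $g$. Fix its coins, and suppose that the run on $g$ probes no $s$ with $t\in Z_s$. Then $g_t$ and $g$ agree on all probed points, so the run on $g_t$ is identical. It returns a point at distance greater than $c\rho$, and fails. A union bound gives the stated inequality. For an optimal algorithm, $\frac32x$ is therefore a fractional cover. ∎

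We now choose $g$ to resemble a given set of candidates.

**Definition 4.2 (Splittable sets).** Let $A\subseteq P$ have $N\ge1$ points, and let $1\le m\le\lceil N/2\rceil$. For $s\in P$, let $a(s)$ and $b(s)$ be the $m$-th smallest and $m$-th largest of the numbers $\mathsf d(s,t)$, $t\in A$. Thus $a(s)\le b(s)$.

- The *center* $u\in P$ minimizes $a$. Put $R=a(u)$.
- The *separator* $v\in P$ maximizes $b-a$. Put $\rho=(b(v)-a(v))/2$.
- The *phantom query* is $g=a+\rho$.

We call $A$ *$(m,c)$-splittable* if $R\le(c-1)\rho$ or $\rho\ge\tau$.

Every $A$ is $(1,c)$-splittable, because $R=0$ when $m=1$.

**Claim 4.3.** The function $g$ is a query. For each $s$, at most $2(m-1)$ points $t\in A$ satisfy $|\mathsf d(s,t)-g(s)|>\rho$.

*Proof.* Replacing $s$ by $s'$ changes each distance, and hence each order statistic, by at most $\mathsf d(s,s')$. So $g$ is $1$-Lipschitz.

At least $m$ points of $A$ are within $a(s)$ of $s$, and at most $m-1$ are farther than $b(s')$ from $s'$. Some point therefore witnesses $a(s)+b(s')\ge\mathsf d(s,s')$. Since $b(s')\le a(s')+2\rho$, we obtain $g(s)+g(s')\ge\mathsf d(s,s')$.

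The last statement holds because $[g(s)-\rho,g(s)+\rho]$ contains $[a(s),b(s)]$. ∎

**Lemma 4.4.** Suppose $A$ is not $(m,c)$-splittable. Then there are queries $g_t$, $t\in A$, with unique nearest neighbor $t$ at distance less than $\tau$, on which every algorithm of cost $k$ has average success probability at most $2k(m-1)/N$.

*Proof.* We have $\rho<\tau$ and $g\ge R+\rho>c\rho$, so Lemma 4.1 applies. Average its inequality over $t\in A$, and use $|Z_s\cap A|\le2(m-1)$. ∎

### 4.2 The Greedy Algorithm

> **Algorithm 1: QuantileSearch**
>
> Set $A\leftarrow P$. While $A\ne\emptyset$:
>
> 1. Find the largest $m\le\lceil |A|/2\rceil$ for which $A$ is $(m,c)$-splittable. Probe the corresponding center $u$ and separator $v$.
> 2. Let $r$ be the smallest value probed so far, and put $\theta=\min\{\tau,r/c\}$.
> 3. Delete from $A$ every $t$ with $|f(s)-\mathsf d(s,t)|\ge\theta$ for some $s\in\{u,v\}$.

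**Claim 4.5.** Each round deletes at least $m$ points.

*Proof.* Suppose first that $\theta\le\rho$. Since $a(v)+\rho=b(v)-\rho$, either $f(v)\ge a(v)+\rho$ or $f(v)\le b(v)-\rho$. Accordingly, the $m$ points of $A$ closest to $v$, or the $m$ farthest from $v$, are deleted.

Now suppose $\theta>\rho$. Then $\rho<\tau$, so splittability gives $R\le(c-1)\theta$. Also $f(u)\ge r\ge c\theta$. Hence $f(u)-R\ge\theta$, and the $m$ points closest to $u$ are deleted. ∎

*Proof of Theorem 1(1).* Let $t^*$ be a nearest neighbor. In the round that deletes it, the triangle inequality gives $f(t^*)\ge\theta$. Since $f(t^*)<\tau$, this means $r\le c f(t^*)$. So the output is a $c$-ANN.

Put $k=\mathrm{OPT}_{c,\tau}$. We claim that $m\ge|A|/(3k)$ in each round. This is clear if $m=\lceil|A|/2\rceil$. Otherwise $A$ is not $(m+1,c)$-splittable, and Lemma 4.4 gives $2/3\le2km/|A|$.

Thus $|A|\le ne^{-j/(3k)}$ after $j$ rounds. There are at most $3k\ln n+1$ rounds, each making two probes. A round takes $O(n^2\log n)$ time by sorting. ∎

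Without being given a graph, the same algorithm inherits the guarantee of every navigable graph.

**Corollary 4.6.** Suppose $P$ has an $\alpha$-navigable graph of maximum out-degree $D$, where $\alpha>1$. Then Algorithm 1 with $c=\frac{\alpha+1}{\alpha-1}$ and $\tau=\infty$ makes at most $2(D+2)\ln n+2$ probes.

*Proof.* It suffices to show $|A|\le(D+2)m$ in each round. We may assume that $m<\lceil|A|/2\rceil$, and we use Definition 4.2 at level $m+1$. Then $b(u)\le R+2\rho<\frac{c+1}{c-1}R=\alpha R$.

At most $m$ points of $A$ are farther than $b(u)$ from $u$. For every other $t\ne u$ in $A$, some out-neighbor $x$ of $u$ has $\mathsf d(x,t)<R\le a(x)$. Each $x$ serves at most $m$ such points. Hence $|A|\le1+m+Dm$. ∎

### 4.3 Reduction from Set Cover to Search

**Definition 4.7.** Given a Set Cover instance with $\nu$ elements, name the elements by strings of $\ell=\lceil\log\nu\rceil$ bits. Build a hub metric of width $1$ containing:

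- an item for each element;
- for each set $S$, a landmark $w_{S,0}$ marking the items of $S$, and landmarks $w_{S,1},\dots,w_{S,\ell}$, where $w_{S,j}$ marks the items of $S$ whose $j$-th bit is $1$;
- $O(\log n)$ *selectors*: the landmarks receive distinct nonzero binary codes, and selector $j$ marks the landmarks whose code has a $1$ in position $j$.

**Claim 4.8.** Let $k^*$ and $F$ be the integral and fractional optima. This dataset has a deterministic $c$-ANN algorithm of cost $k^*+O(\log n)$, and $\mathrm{OPT}\le2F+O(\log n)$. Conversely, if a deterministic algorithm has a finite approximation ratio, its probes on the query $g\equiv M$ yield a cover with at most one set per probe.

*Proof.* To find an unknown $t\in P$, probe the hub and the selectors. This either identifies $t$ or shows that it is an item. In the latter case, probe $w_{S,0}$ for the sets $S$ of an optimal cover. For a set containing $t$, read its other $\ell$ landmarks. Finally, probe $t$.

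For the randomized bound, replace the cover by $\lceil2F\rceil$ samples from a fractional cover. They all miss $t$ with probability at most $e^{-2}$.

For the converse, suppose the run on $g$ probes neither an item $t$ nor a landmark marking it. The run on $q=t$ is then identical, and misses a point at distance zero. So we obtain a cover by replacing each probed landmark with its set, and each probed item with any set containing it. ∎

*Proof of Theorem 1(2).* Take the nonzero vectors of $\mathbb F_2^j$ as elements, with sets $\{x:\langle x,y\rangle=1\}$ for $y\in\mathbb F_2^j$. Uniform weights give a fractional cover of weight $2$. An integral cover needs $j$ sets, since its vectors $y$ must span the space.

Apply Claim 4.8 to $2^j$ disjoint copies. Then $\log n=\Theta(j)$ and $\mathrm{OPT}=O(2^j)$, while deterministic algorithms have cost at least $j2^j$. Part (1) now also gives $\mathrm{OPT}=\Omega(2^j)=n^{\Omega(1)}$. ∎

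*Proof of Theorem 1(3).* Take $\ell=\lceil\log\nu\rceil$ disjoint copies of an instance from Lemma 2.1 with optimum $k^*$. The resulting dataset has $n=\nu^{O(1)}$ points and optimal deterministic cost $O(\ell k^*)$. Running the supposed algorithm on $g$ gives a cover of all copies with $O(\beta\ell k^*\ln\nu)$ sets. Some copy receives $O(\beta k^*\ln\nu)$ of them. For small $\beta$, this contradicts Lemma 2.1 unless $\mathrm P=\mathrm{NP}$. ∎

## 5 Small Indexes with Near-Optimal Query Time

Algorithm 1 may pass through too many different candidate sets to store. We now trade some accuracy for a small tree of candidate sets.

**Theorem 2.** Fix $\varepsilon\in(0,1]$. For every $n$-point metric space and every $c\ge1$, there are two indexes of size $O(n^{1+\varepsilon})$ with approximation $O(c\log\log(4\,\mathrm{OPT}))$.

1. The first is a pivot tree with query time $O(\mathrm{OPT}\log n)$. It is built deterministically in time $\widetilde O(n^{2+\varepsilon})$.
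2. The second has query time $O(\mathrm{OPT}\log n/\log(2\,\mathrm{OPT}))$ and is built in expected polynomial time. It answers each fixed query correctly with probability at least $2/3$ over its construction.

Neither construction is given $\mathrm{OPT}$. The hidden constants depend only on $\varepsilon$.

For the next result, let $e_{\mathcal A}(t)$ be the supremum of the probability that algorithm $\mathcal A$ fails to return a $c$-ANN, over queries whose unique nearest neighbor is $t$. For a distribution $\pi$ on $P$, define

$$\mathrm{err}_{c,k}(\pi)=\inf_{\mathcal A\text{ of cost at most }k}\ \sum_{t\in P}\pi(t)\,e_{\mathcal A}(t).$$

**Theorem 3.** Fix $\varepsilon,\gamma\in(0,1]$. Given $(P,\mathsf d)$, $c$, $k$ and $\pi$, a deterministic polynomial-time algorithm builds a pivot tree and a set $H\subseteq P$ with

$$\pi(H)\le(1+\gamma)\,\mathrm{err}_{c,k}(\pi).$$

The tree has size $O(n^{1+\varepsilon})$ and query time $O(k\log n)$. It returns an $O(c\log\log 4k)$-ANN of every query that has a nearest neighbor outside $H$.

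The three constructions treat splittable sets in the same way. At an unsplittable set, the first increases its guess for $\mathrm{OPT}$, the second samples from a fractional cover, and the third gives up some points.

### 5.1 Splitting a Cell

Throughout, $\sigma>1$ is the space exponent, and $\delta$ is a parameter. We use the notation

$$\eta=\min\{\sigma-1,1\},\qquad 0<\delta\le\delta_0:=\min\{1/3,\ (\eta/2)^{1/\eta}\},\qquad L=\lceil\log_\sigma\log(1/\delta)\rceil\ge1.$$

An index is a tree of *cells*, each associated with a subset of $P$. The root is $P$. A cell with at most one point is a leaf, and the search probes that point if it exists. Every other cell has a *rule* that makes some probes and selects a child. Only the rules and the leaf points are stored.

**Definition 5.1.** A rule at cell $A$ is *$C$-safe* if, whenever it sends a query $f$ to a child $A'\subseteq A$, it has probed a point $u$ with $f(u)\le Cf(t)$ for all $t\in A\setminus A'$. We say that these points $t$ are *discarded*.

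The rule is *small* if its children satisfy $\sum|A'|^\sigma\le|A|^\sigma$, at least two of them are nonempty, and it takes $O(1)$ words per nonempty child.

**Claim 5.2.** If all rules are small, the index has size $O(n^\sigma)$. If all rules are $C$-safe and $t^*$ is a nearest neighbor, then the probes made in cells containing $t^*$ include a $C$-ANN.

*Proof.* By induction, $\sum|A|^\sigma\le n^\sigma$ over any antichain of cells. So there are at most $n^\sigma$ nonempty leaves, and at most $2n^\sigma$ nonempty cells. For the second statement, the last cell on the search path that contains $t^*$ either probes it or safely discards it. ∎

**Lemma 5.3 (Split rule).** Let $|A|=N\ge2$ and $m=\lceil\delta N\rceil$. If $A$ is $(m,c)$-splittable, then it has a small, $4(c+1)(L+1)$-safe rule that makes two probes and takes $O(1)$ time. One child has at most $(1-\delta)N$ points, and the other two have at most $N/2$ each.

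*Proof.* Use the notation of Definition 4.2. First, $\rho>0$. Otherwise $R=0$, which forces $m=1$; but for $m=1$, every $s\in A$ has $b(s)>a(s)$.

*The children.* Since $b(u)\le R+2\rho\le(c+1)\rho$, the set

$$A_{\rm out}=\{t\in A:\ \mathsf d(u,t)>(c+1)\rho\}$$

has at most $m-1<\delta N$ points.

Let $z$ be the $\lceil N/2\rceil$-th smallest distance from $v$ to $A$. It lies in $[a(v),b(v)]$, so one endpoint of this interval is at least $\rho$ away from $z$. We can therefore choose the sign in $\psi(x)=\pm(\mathsf d(v,x)-z)$ so that at least $m$ points of $A$ have $\psi\ge\rho$.

Put $\omega=\rho/(L+1)$, and let $p_i$ be the fraction of $A$ with $\psi>i\omega$. Then $p_0\le1/2$ and $p_L\ge\delta$. Some $i\in\{0,\dots,L-1\}$ satisfies $p_{i+1}\ge p_i^\sigma$, since otherwise $p_L<2^{-\sigma^L}\le\delta$. For this $i$, define

$$A_{\rm low}=\{t\in A:\psi(t)\le(i+1)\omega\},\qquad A_{\rm high}=\{t\in A:\psi(t)>i\omega\}.$$

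Write $p=p_{i+1}\in[\delta,1/2]$. These two sets are nonempty and have sizes $(1-p)N$ and $p_iN\le N/2$.

*The rule is small.* By Bernoulli's inequality,

$$(1-p)^\sigma\le(1-p)(1-\eta p)\le1-p-\eta p/2.$$

Also $p_i^\sigma\le p$ and $\delta^\sigma\le\delta\cdot\delta^\eta\le\eta p/2$. The three bounds sum to $1$.

*The rule is safe.* Probe $u$ and $v$. If $f(u)\ge2(c+1)\rho$, go to $A_{\rm out}$. Each discarded $t$ then has $f(t)\ge f(u)-(c+1)\rho\ge f(u)/2$.

Otherwise, go to $A_{\rm low}$ if $\psi(q)\le(i+\frac12)\omega$, and to $A_{\rm high}$ if not. Each discarded $t$ has $f(t)\ge|\psi(q)-\psi(t)|\ge\omega/2$. Hence

$$f(u)<2(c+1)(L+1)\omega\le4(c+1)(L+1)f(t).\qquad∎$$

### 5.2 The Deterministic Index

*Proof of Theorem 2(1).* Let $\sigma=1+\varepsilon$. For $k=1,2,4,\dots$, put $\delta=\min\{\delta_0,1/(3k)\}$ and apply Lemma 5.3 recursively from the root.

If some cell is not splittable, Lemma 4.4 shows that every algorithm of cost $k$ succeeds with probability less than $2k\delta\le2/3$ on some query. Then $\mathrm{OPT}>k$, and we restart with the next $k$. The construction therefore finishes with $k<2\,\mathrm{OPT}$.

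Cell sizes shrink by a factor $1-\delta$ at each step, so the depth is at most $\lceil\ln n/\delta\rceil=O(k\log n)$. Since $L=O(\log\log4k)$, Claim 5.2 gives the size and the approximation.

For the construction time, keep the distances from each $s\in P$ to the current cell in a balanced search tree with subtree counts. A rule can then be found in time $\widetilde O(n)$. We build new search trees for $A_{\rm high}$ and $A_{\rm out}$. The child $A_{\rm low}$ inherits those of its parent, after deletion of $A\setminus A_{\rm low}\subseteq A_{\rm high}$. This costs $\widetilde O(n)$ per point of a high or out child.

These children have at most half the size of their parent, so a path enters at most $\log n$ nonempty ones. Those entered at the $j$-th such step form an antichain, whose total size is at most $n^\sigma$. The total time is therefore $\widetilde O(n^{1+\sigma})$. The same bound holds for each of the $O(\log n)$ abandoned attempts. ∎

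### 5.3 Faster Queries via Fractional Covers

We now use the split rule only when it removes a fraction much larger than $1/k$. In the remaining cells, distances are so concentrated that one atypical probe shrinks the cell by a factor $k^{\Omega(1)}$. A fractional cover lets us find such a probe in $O(k)$ attempts.

For an integer $k\ge1$, put

$$\delta=\min\{\delta_0,\ \tfrac12(8k)^{-1/(1+\eta)}\},\qquad c'=2c+3. \tag{2}$$

**Lemma 5.4 (Sampling rule).** Let $|A|=N\ge2$, and suppose $A$ is not $(\lceil\delta N\rceil,c')$-splittable. In expected polynomial time, one can either certify that $\mathrm{OPT}>k$, or draw a random rule with the following properties. Which outcome occurs does not depend on the random choices.

- The rule is small and $(4c+9)$-safe. It makes at most $3k+1$ probes, and takes $O(1)$ time per probe.
- It has a *default* child $A_0$, and $\Pr[t\in A_0]\le1/5$ for each $t\in A$.
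- Every other child has at most $N/\sqrt{8k}$ points.

*Proof.* Take $u,R,\rho,g$ from Definition 4.2, and put $\lambda=R/(c+1)$. Since $R>(2c+2)\rho$, we have $\lambda>2\rho\ge0$ and $g\ge R>c\lambda$. Define

$$Z_s=\{t\in A:|\mathsf d(s,t)-g(s)|>\lambda\}\ \subseteq\ A_s=\{t\in A:|\mathsf d(s,t)-g(s)|>\rho\}.$$

By Claim 4.3, $|A_s|<2\delta N\le N/\sqrt{8k}$. By Lemma 4.1 with radius $\lambda$, the sets $Z_s$ fractionally cover $A$ with weight at most $\frac32\mathrm{OPT}$.

Compute a minimum fractional cover. If its weight exceeds $3k/2$, then $\mathrm{OPT}>k$. Otherwise, draw $3k$ independent samples from it. Let $S$ be the set of sampled points, and let $A_0=A\setminus\bigcup_{s\in S}Z_s$.

Each $t$ lies in $A_0$ with probability at most $(1-\frac2{3k})^{3k}\le e^{-2}$. Repeat the draw until $|A_0|\le N/2$. By Markov's inequality, a draw is accepted with probability at least $1-2e^{-2}$. For the accepted draw,

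$$\Pr[t\in A_0]\le\frac{e^{-2}}{1-2e^{-2}}<\frac15.$$

The rule probes $u$, and then the points of $S$. At the first probe $s$ with $|f(s)-g(s)|>3\lambda/4$, it goes to $A_s$. If there is none, it goes to $A_0$.

*The rule is small.* By (2), $(3k+1)(2\delta)^\sigma+2^{-\sigma}\le\frac{4k}{8k}+\frac12=1$. The children cover $A$ and each has at most $N/2$ points, so at least two are nonempty. A minimum cover gives no weight to empty sets, so every $s\in S$ has a nonempty child.

*The rule is safe.* Every discarded $t$ has $f(t)\ge\lambda/4$, by the triangle inequality at a probed point $s$:

- On a move to $A_s$, $\mathsf d(s,t)$ is within $\lambda/2$ of $g(s)$, while $f(s)$ is more than $3\lambda/4$ away from $g(s)$.
- On a move to $A_0$, some $s\in S$ has $\mathsf d(s,t)$ more than $\lambda$ away from $g(s)$, while $f(s)$ is within $3\lambda/4$ of $g(s)$.

If the rule moves to $A_u$, each discarded $t$ has $\mathsf d(u,t)\le R+2\rho\le(c+2)\lambda$. Thus $f(u)\le f(t)+(c+2)\lambda\le(4c+9)f(t)$. In all other cases,

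$$f(u)\le R+\rho+3\lambda/4\le(4c+9)\lambda/4\le(4c+9)f(t).\qquad∎$$

An *attempt with parameter $k$* builds a tree from the root. It applies Lemma 5.3 with $c'$ in place of $c$ wherever possible, and Lemma 5.4 with fresh randomness elsewhere. A cell that certifies $\mathrm{OPT}>k$ is left as a *stuck* leaf. The attempt *finishes* if it has no stuck leaf, which is always the case when $k\ge\mathrm{OPT}$. All its rules are $8(c+2)(L+1)$-safe.

**Lemma 5.5.** Let $k\le2n$, and fix a query with nearest neighbor $t^*$. In an attempt with parameter $k$, the expected number of probes made in cells containing $t^*$ is at most

$$T_k:=2\Big\lceil\frac{\ln n}{\delta}\Big\rceil+1+\frac54(3k+1)\Big(2+\frac{2\ln n}{\ln 8k}\Big)=O_\eta\Big(\frac{k\log n}{\log2k}\Big).$$

*Proof.* The first two terms bound the probes made by split rules and at the leaf. Let $X$ count the sampling cells on the search path that contain $t^*$. The search leaves each of them in one of three ways.

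- It moves to a non-default child. This divides the size by at least $\sqrt{8k}$, so it happens at most $1+2\ln n/\ln8k$ times.
- It moves to the default child and discards $t^*$. This happens at most once.
- It moves to the default child, which contains $t^*$. Given the rules at all ancestors, this has probability at most $1/5$.

Thus $\mathbb E X\le2+2\ln n/\ln8k+\frac15\mathbb E X$, which gives the last term of $T_k$. The asymptotic bound follows from $1/\delta=O_\eta(k^{1/(1+\eta)})=O_\eta(k/\log2k)$. ∎

*Proof of Theorem 2(2).* Let $\sigma=1+\varepsilon$. For $k=1,2,4,\dots$, make $\lceil\log n\rceil+10$ independent attempts. Accept the first $k$ for which all of them finish, and keep the first of these trees. Then $k<2\,\mathrm{OPT}$.

A query follows the tree and stops after at most $\lceil10T_k\rceil$ probes. Claim 5.2 and Lemma 5.5 give the size and the query time, and $L=O(\log\log4k)$.

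Call $k$ *bad* if an attempt with parameter $k$ finishes with probability less than $1/2$. At most $2n$ values are tried, so a bad one is accepted with probability at most $1/512$.

Now condition on accepting a given $k$ that is not bad. The retained tree is distributed as an attempt conditioned on finishing, so the expectation in Lemma 5.5 is at most $2T_k$. By Markov's inequality, with probability at least $4/5$ the search completes all probes in cells containing $t^*$. By Claim 5.2, it has then found an $8(c+2)(L+1)$-ANN. The total failure probability is below $1/3$. ∎

If only probes are counted, both losses become constant in the high-dimensional regime.

**Corollary 5.6.** Given an integer $k$ with $\mathrm{OPT}\le k\le n$, a randomized algorithm running in expected polynomial time finds a $16(c+2)$-ANN with probability at least $2/3$, using $O(k\log n/\log2k)$ probes.

*Proof.* Take $\delta=\frac12(8k)^{-1/2}$ and $\sigma=\log(1/\delta)>2$. Then $\eta=1$, equation (2) holds, and $L=1$. No cell is stuck. Generate only the cells on the query's path, and stop after $\lceil3T_k\rceil$ probes. The result follows from Lemma 5.5, Markov's inequality and Claim 5.2. ∎

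### 5.4 Competing with Imperfect Recall

*Proof of Theorem 3.* Let $\sigma=1+\varepsilon$ and $\delta=\min\{\delta_0,\gamma/(4k)\}$. Maintain residual weights $\pi'$, initially equal to $\pi$. Let $H$ always denote the set of points with residual weight zero.

Build the tree from the root. To process a cell $A$, first remove the points of $H$ from it. If at most one point remains, make it a leaf. If $A$ is $(\lceil\delta|A|\rceil,c)$-splittable, apply Lemma 5.3. Otherwise, subtract $y=\min_{t\in A}\pi'(t)$ from the residual weight of every point of $A$, and process the cell again. Each subtraction enlarges $H$, so there are at most $n$ of them.

Removals only shrink cells. The size and depth bounds therefore hold as before, with each cell measured at its creation. A nearest neighbor outside the final $H$ is never removed, so it is either probed or safely discarded. This gives the approximation guarantee.

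Let $(A_j,y_j)$ list the subtractions. Then $\sum_{j:\,t\in A_j}y_j\le\pi(t)$ for all $t$, with equality for $t\in H$. By Lemma 4.4, every algorithm $\mathcal A$ of cost at most $k$ satisfies $\sum_{t\in A_j}e_{\mathcal A}(t)\ge(1-\gamma/2)|A_j|$. Hence

$$\sum_t\pi(t)e_{\mathcal A}(t)\ \ge\ \sum_jy_j\sum_{t\in A_j}e_{\mathcal A}(t)\ \ge\ (1-\tfrac\gamma2)\sum_jy_j|A_j|\ \ge\ (1-\tfrac\gamma2)\,\pi(H).$$

Finally, $(1-\gamma/2)^{-1}\le1+\gamma$. ∎

## 6 Lower Bounds for Indexes

### 6.1 The $\log\log$ Loss Is Necessary for Pivot Trees

**Theorem 4.** Fix $\sigma>1$. Let $c\ge3$, let $n$ be sufficiently large, and let $k$ be an integer with $9\ln^2n\le k\le n^{1/3}$. There is a dataset of $n+k+1$ points with $\mathrm{OPT}\le k+2$ on which every pivot tree with at most $n^\sigma$ nodes and cost at most $\sqrt n$ has approximation ratio $\Omega_\sigma(c\log\log k)$.

Put $K=\lfloor2\sigma\rfloor+1$ and $W=\lfloor\log_{2K}(\frac12\log k)\rfloor$. For large $n$, we have $W\ge1$ and $W=\Theta_\sigma(\log\log k)$.

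Following [ACP08], let $\mu$ be the distribution on $\{0,\dots,W\}$ with tails

$$p_i:=\mu(\{i,\dots,W\})=2^{-(2K)^i}\qquad(1\le i\le W).$$

Then $\mu(0)\ge1/2$, $\mu(i)\ge p_i/2$ and $\mu(W)\ge k^{-1/2}$. For $Y\subseteq\{0,\dots,W\}^k$, let $Y^+$ be the set of vectors in this grid within $\ell_\infty$-distance $1$ of $Y$.

**Claim 6.1.** Every product set $Y$ satisfies $\mu^k(Y)\le\mu^k(Y^+)^K$.

*Proof.* Both sides factor over coordinates, so consider a nonempty $Y\subseteq\{0,\dots,W\}$.

Suppose $i=\min Y\ge1$. Then $i-1\in Y^+$ and $\mu(Y)\le p_i\le\mu(i-1)^K$. The last step uses $\mu(0)\ge1/2$ when $i=1$, and $\mu(i-1)\ge p_{i-1}^2$ otherwise.

Suppose instead that $0\in Y$. We may assume $Y^+$ omits some value, and let $i\ge2$ be the least one. Then $i-1\notin Y$. Since $Kp_i=Kp_{i-1}^{2K}\le p_{i-1}/2\le\mu(i-1)$,

$$\mu(Y^+)^K\ge(1-p_i)^K\ge1-Kp_i\ge1-\mu(i-1)\ge\mu(Y).\qquad∎$$

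**Claim 6.2.** There are vectors $x^1,\dots,x^n\in\{0,\dots,W\}^k$ such that:

1. any two differ by $W$ in some coordinate;
2. every product set containing at most $\sqrt n$ of them has $\mu^k$-measure less than $2/\sqrt n$.

*Proof.* Draw the vectors independently from $\mu^k$. A pair differs by $W$ in a given coordinate with probability $2\mu(0)\mu(W)\ge k^{-1/2}$. It therefore violates (1) with probability at most $e^{-\sqrt k}\le n^{-3}$.

By a Chernoff bound, a set of measure at least $2/\sqrt n$ contains at most $\sqrt n$ vectors with probability at most $e^{-\sqrt n/4}$. There are at most $2^{(W+1)k}=e^{o(\sqrt n)}$ product sets. A union bound finishes the proof. ∎

*Proof of Theorem 4.* Take a hub metric of width $W$ with items $t\in\{1,\dots,n\}$ and landmarks $w_1,\dots,w_k$, where $\mathsf d(w_j,t)=M+x^t_j$.

To search it, probe the hub and all landmarks. By Claim 6.2(1), at most one item has $|f(w_j)-\mathsf d(w_j,t)|<W/2$ for all $j$; probe that item too. Claim 2.3 shows that $\mathrm{OPT}\le k+2$.

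Now consider a pivot tree with cost at most $\sqrt n$ and approximation ratio less than $M$. For $y\in\{0,\dots,W\}^k$, let $f_y$ be the query with $f_y(w_j)=M+y_j$ and all other values $M$.

If $\|x^t-y\|_\infty\le1$, then changing $f_y(t)$ to $1$ preserves (1). On the modified query, every point other than $t$ is at distance at least $M$, so the tree must probe $t$. The two runs agree until $t$ is probed. Hence the tree also probes $t$ on $f_y$.

Each branching depends on at most one coordinate of $y$. So the vectors $y$ for which $f_y$ reaches a given leaf form a product set $Y$. The path to this leaf probes every $t$ with $x^t\in Y^+$. Claims 6.2(2) and 6.1 now give $\mu^k(Y)\le(2/\sqrt n)^K$.

The tree therefore has at least $(\sqrt n/2)^K>n^\sigma$ leaves. Any smaller tree of cost at most $\sqrt n$ has ratio at least $M=(c-1)W/2=\Omega_\sigma(c\log\log k)$. ∎

### 6.2 A Nearly Quadratic Bound on Preprocessing

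The $\Omega(n^2)$ bound of [KPW25] applies to constructing sparse navigable graphs. A similar barrier holds for every competitive index.

**Theorem 5.** Let $c\ge3$ and $1\le T\le n/(24\log n)$. There is a family of datasets, each with $\Theta(n)$ points and $\mathrm{OPT}=O(\log n)$, with the following property. Suppose a randomized scheme accesses the metric only through distance evaluations, making at most $Q$ during preprocessing and at most $T$ per query. If, on every dataset in the family, it finds each query $q\in P$ with probability at least $2/3$, then

$$Q=\Omega\Big(\frac{n^2}{T\log n}\Big).$$

*Proof.* Let $\ell=\lceil\log12T\rceil$, $G=\lfloor n/2^\ell\rfloor$ and $B=\lfloor n/\ell\rfloor$. Then $2^\ell\le n$ and $B\ge12T$.

Take a hub metric of width $1$ with $G$ *groups* of $2^\ell$ items and $B$ *blocks* of $\ell$ landmarks. As in Definition 4.7, add $O(\log n)$ selectors whose marks identify each landmark and the group of each item. Each group $j$ independently picks a uniformly random block $\beta_j$. The landmarks of that block mark the items of group $j$ according to their $\ell$-bit names. An algorithm that knows the dataset needs only $O(\log n)$ probes.

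Let the query be a uniformly random item $t$ of a uniformly random group $J$. Call an evaluation *relevant* if it is between a landmark and either the query or an item of group $J$. Preprocessing is independent of $J$, so it makes at most $Q/G$ relevant evaluations in expectation. It makes more than $B/12$ of them with probability at most $12Q/(GB)$.

Fix the coins, $J$, and all $\beta_j$ with $j\ne J$. Define a *reference run* with the same budgets. In it, relevant evaluations and probes of items of group $J$ are answered by $M$, and all other evaluations are answered truthfully. This run is independent of $(\beta_J,t)$. The real run agrees with it until it makes a relevant evaluation in block $\beta_J$ or probes $t$.

A successful run must probe $t$. Suppose it does so, and that preprocessing made at most $B/12$ relevant evaluations. Then the reference run either touches block $\beta_J$ within its first $B/12+T$ relevant evaluations, or has $t$ among its at most $T$ probes. This has probability at most $\frac1{12}+\frac TB+\frac T{2^\ell}\le\frac14$.

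It follows that $\frac23\le\frac14+\frac{12Q}{GB}$, so $Q=\Omega(GB)=\Omega(n^2/(T\log n))$. ∎
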